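# Globally Optimal Spiking Classifiers with the Fewest Subnetworks

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight-decay training of a spiking neural network (SNN) with $K$ parallel subnetworks has the value of a convex program once $K$ reaches a critical number $K^*$. For $n$ samples and $C$ classes, the known guarantee is $K^*\le nC+1$. We study the true value of $K^*$ for cross-entropy classification with a complete spike dictionary. For balanced classes and subnetworks with $m$ last-layer neurons, we prove
$$C/m\le K^*\le \big(C+O(C^{0.95})\big)/m+O(\log\log C).$$
The lower bound is attained if and only if $m$ divides $C$ and a Hadamard matrix of order $C+1$ exists. The answer changes when labels are drawn uniformly at random. With probability tending to one, $K^*=C(C-1)/2$ for even $C\ge4$ at every width, whereas $K^*\in\{C,C+1\}$ for odd $C$ and wide subnetworks. The balanced results rest on a correspondence between optimal spike codes and block designs, and on a construction of designs with block size $v/2$ and only $v+o(v)$ distinct blocks for every even $v$.

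## 1 Introduction

Spiking neural networks compute with binary events. A leaky integrate-and-fire (LIF) neuron either fires or stays silent at each step, so the last hidden layer of an SNN gives every input a binary code. Training chooses these codes together with a linear readout, which makes it partly a combinatorial problem.

Udupi et al. (2026) showed that this problem has a convex description. If the network is a sum of $K$ parallel subnetworks and $K\ge K^*$, its optimal weight-decay objective equals the value of a convex program over the realizable spike patterns. They also showed that two hidden LIF layers can realize every pattern. Their bound on $K^*$ comes from Carathéodory's theorem and grows with the sample size. Their main experiments use $K=2$, which they regard as under-parameterized because it lies far below that bound.

We ask how many subnetworks are actually needed, and whether wider subnetworks can replace additional ones. Two features of the model govern the answer. First, hidden features are binary, so an optimal configuration cannot be rotated into a few coordinates. Second, the convex value is attained only if all last-layer neurons of a subnetwork have outgoing weights of equal norm. A subnetwork therefore contributes $m$ binary patterns but only one real coefficient. For balanced classes $K^*$ is set mainly by the number of patterns required. For slightly unbalanced classes it is set by the number of real coefficients.

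We make the following contributions.

- **Optimal codes.** For balanced classes, the networks that attain the convex value correspond to weighted block designs in which every neuron fires on half of the classes (Theorem 3.2). Whether $C$ neurons suffice is the Hadamard existence problem (Theorem 3.3).
- **The balanced count.** Without assuming any conjecture, $K^*=(1+o(1))C/m+O(\log\log C)$, uniformly in $m$ and $n$ (Theorem 3.6). The proof constructs designs that asymptotically meet Fisher's inequality (Theorem 3.4).
- **A parity law.** For generic class proportions near uniform, $K^*=\binom C2$ when $C$ is even, at any fixed width. When $C$ is odd and the width is large, $K^*$ is $C$ or $C+1$ (Theorem 3.7).

## 2 Related Works

### 2.1 Critical Width in Convex Reformulations

Convex reformulations are exact above a critical number of neurons or branches (Pilanci and Ergen, 2020; Wang et al., 2023). Zhang et al. (2019) bound the duality gap in terms of the number of branches. For threshold networks with a complete dictionary and scalar output, Ergen et al. (2023) solve the convex program in closed form and realize it with $n+2$ neurons. Their formula does not cover several outputs.

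For vector outputs, Shenouda et al. (2024) prove that $\min\{n^2,nd_{\rm out}\}$ neurons suffice and give rank-dependent refinements. For ReLU networks, Jacot et al. (2022) prove a bound $n(n+1)$ and construct data that need order $n^2$ neurons. The elementary bound in our Lemma 3.1 is of the same type. Our contribution is to find matching upper and lower bounds for ordinary classification labels, including their dependence on the width of a branch.

### 2.2 Neural Collapse and Block Designs

Trained classifiers tend to collapse each class to a vertex of a regular simplex (Papyan et al., 2020). With unconstrained real features this configuration is optimal and $C$ features suffice (Zhu et al., 2021). Hong and Ling (2023) and Dang et al. (2024) treat unbalanced classes with real and non-negative features. The simplex form of our balanced logits is familiar from this literature. Binary class codes have been imposed by design (Dietterich and Bakiri, 1995), as have Hadamard classifiers (Hoffer et al., 2018). Here they are forced by optimality.

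Fisher's inequality and the link between Hadamard matrices and symmetric designs are classical (van Lint and Wilson, 2001). Foody and Hedayat (1977) and Wynn (1977) studied designs with few distinct blocks. For block size $v/2$, Carathéodory's theorem gives $\binom v2$ distinct blocks, and the Hadamard conjecture would give $2(v-1)$. We obtain $v+o(v)$. The construction uses the small designs of Kuperberg et al. (2017) and the sparsification argument of Eisenbrand and Shmonin (2006).

## 3 Convex Analysis of Spiking Classifiers

### 3.1 The Reduced Problem and Its Certificates

We write $[C]=\{1,\dots,C\}$, $J=\mathbf 1\mathbf 1^\top$ and $\Pi=I-J/C$, and identify subsets of $[C]$ with vectors in $\{0,1\}^C$. There are $C\ge3$ non-empty classes, with proportions $\pi_a$, labels $y_i$ and one-hot label matrix $Y\in\{0,1\}^{n\times C}$. For logits $\hat Z$ with rows $\hat Z_i$, the loss is
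$$\mathcal L(\hat Z)=\frac1n\sum_i\ell(\hat Z_i,y_i),\qquad \ell(z,a)=\log\sum_be^{z_b}-z_a .$$

Subnetwork $k$ has final-time spikes $H_k\in\{0,1\}^{n\times m}$ in its last hidden layer, and readout $W_k\in\mathbb R^{m\times C}$. Udupi et al. (2026) reduce weight-decay training to
$$P_K=\min_{H_k,W_k}\ \mathcal L\Big(\sum_{k=1}^KH_kW_k\Big)+\beta_{\rm reg}\sum_{k=1}^K\|W_k\|_F. \tag{1}$$

We work in the *complete regime*, in which each $H_k$ ranges over all binary matrices. This holds for two hidden LIF layers, the first of width at least $n$, on almost every input of dimension at least two. Indeed, the completeness proof of Udupi et al. fixes one first layer and then chooses the pattern of each second-layer neuron separately. All results below are statements about (1) in this regime.

With $\lambda=\beta_{\rm reg}/\sqrt m$, the vector-output form of their convex program is
$$P_\infty=\min_{w_h\in\mathbb R^C}\ \mathcal L\Big(\sum_{h\in\{0,1\}^n}hw_h^\top\Big)+\lambda\sum_h\|w_h\|_2 . \tag{2}$$
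By Cauchy–Schwarz, $P_K\ge P_\infty$. We define $K^*$ as the least $K\ge1$ with $P_K=P_\infty$.

A *certificate* is a pair $(Z,\Lambda)$ of $C\times C$ matrices with the following properties.

- **(O1)** $\lambda\Lambda=\operatorname{Diag}(\pi)\,(I-\operatorname{softmax}Z)$, with the softmax taken row by row.
- **(O2)** $\|\Lambda^\top s\|_2\le1$ for all $s\in\{0,1\}^C$. We call $s$ *active* if equality holds.
- **(O3)** $Z=M\Lambda$ for some non-negative combination $M$ of the matrices $ss^\top$ with $s$ active.

A *batch* is a $C\times m$ matrix whose columns are active. Columns may repeat.

**Lemma 3.1 (Networks with zero gap).** *A certificate exists. Given any certificate, a network has objective $P_\infty$ if and only if every subnetwork with $W_k\ne0$ has $H_k=YB_k$ and $W_k=\mu_kB_k^\top\Lambda$, for batches $B_k$ and numbers $\mu_k>0$ satisfying*
$$Z=\Big(\sum_k\mu_kB_kB_k^\top\Big)\Lambda. \tag{3}$$
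*In particular $K^*\le\binom{C+1}2$ for all class proportions.*

The proof is given in Appendix A.1.

### 3.2 Balanced Classes and Block Designs

A *half* is a subset of $[C]$ of size $\lfloor C/2\rfloor$ or $\lceil C/2\rceil$. A *half design* is a non-empty list of halves $s_j$, called blocks, with weights $\mu_j>0$ such that
$$\sum_j\mu_js_js_j^\top=\alpha I+\gamma J$$
for some $\alpha,\gamma$. In words, all points receive the same total weight, and so do all pairs.

Put $\rho=\sqrt{\lfloor C/2\rfloor\lceil C/2\rceil/C}$. **From here on we assume $0<\lambda<\rho/C$.** For larger $\lambda$ and balanced classes, $(0,\Pi/(C\lambda))$ is a certificate and the zero network is optimal.

**Theorem 3.2 (Optimal codes are designs).** *Let $\pi=\mathbf 1/C$ and $\delta=\log(\rho/\lambda-C+1)$. Then $(\delta\Pi,\Pi/\rho)$ is a certificate whose active vectors are the halves, and*
$$P_\infty=\log\big(1+(C-1)e^{-\delta}\big)+\lambda\delta(C-1)/\rho .$$
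*Moreover, $P_K=P_\infty$ if and only if some half design splits into at most $K$ batches with constant weight inside each batch.*

In a network with zero gap, every neuron that is read out therefore fires on half of the classes. Weight decay leads to dense last-layer codes in this regime.

**Theorem 3.3 (The smallest network).** *For balanced classes, $K^*\ge C/m$. Equality holds if and only if $m$ divides $C$ and a Hadamard matrix of order $C+1$ exists.*

Both proofs are given in Appendix A.2. Taking $m=C$ gives a reformulation of the Hadamard conjecture: for every $C\equiv3\pmod4$, a single SNN with $C$ last-layer neurons has zero duality gap.

### 3.3 How Many Subnetworks Balanced Classes Need

An exact formula for $K^*$ would thus decide the Hadamard conjecture. Its asymptotic value can still be found, because different subnetworks may carry different weights.

**Theorem 3.4 (Nearly minimal half designs).** *For every $C\ge3$ there is a half design with at most $C+O(C^{0.95})$ blocks, counted with repetition, whose weights are rational and take $O(1)$ distinct values.*

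The proof is given in Appendix B. Most blocks come from a product of Hadamard matrices, and a short list of further blocks corrects the pair counts exactly. For even $v$, clearing denominators gives a balanced incomplete block design on $v$ points with block size $v/2$ and $v+O(v^{0.95})$ distinct blocks.

**Proposition 3.5 (Wide subnetworks).** *Let the classes be balanced. If there is a half design with $b$ blocks of equal weight and $m\ge b^2$, then $K^*\le2$. Such a design exists with $b\le C^{O(1)}$. If $C$ is even and $2(C-1)$ does not divide $m$, then $K^*\ge2$.*

**Theorem 3.6 (Balanced classes).** *For balanced classes and all $C\ge3$ and $m\ge1$,*
$$\frac Cm\ \le\ K^*\ \le\ \frac{C+O(C^{0.95})}{m}+O(\log\log C),$$
*with absolute implied constants.*

Both proofs are given in Appendix C.

### 3.4 Nearly Balanced Classes

By Theorem 3.6, width and parallelism are almost interchangeable when the classes have exactly the same size. The fluctuations of a random sample are enough to end this.

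**Theorem 3.7 (Parity law).** *Fix $C$, $m$ and $\lambda$. There are a ball $\mathcal U$ around $\mathbf 1/C$ in the simplex and an analytic function $F\not\equiv0$ on $\mathcal U$ such that the following hold whenever $\pi\in\mathcal U$ and $F(\pi)\ne0$.*

1. *If $C$ is even, then $K^*=\binom C2$.*
2. *If $C$ is odd, then $K^*\ge C$. If also $m\ge m_0(C)$, then $K^*\le C+1$.*

*For independent uniform labels, these conclusions hold with probability tending to one as $n\to\infty$.*

The proof is given in Appendix D. For odd $C$ there are two block sizes, and mixing them lets the network absorb the imbalance in the $C$ diagonal entries of $\sum_k\mu_kB_kB_k^\top$. For even $C$ there is one block size, which ties the diagonal to the off-diagonal entries. All $\binom C2$ of those entries then vary as linearly independent functions of $\pi$.

## 4 Examples

Table 1 lists exact consequences of the theorems.

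**Table 1.** Values of $K^*$. The rows with random labels hold with probability tending to one.

| $C$ | $m$ | Labels | $K^*$ |
|---|---|---|---|
| 10 | 18 | balanced | 1 |
| 10 | 512 | balanced | 2 |
| 10 | any fixed | uniform random | 45 |
| 11 | 11 | balanced | 1 |
| 11 | fixed, large | uniform random | 11 or 12 |
| 40 | 18 | balanced | 3 |

**Ten classes.** Let $Q$ be the set of non-zero squares modulo $19$. The $18$ sets $(Q+j)\setminus Q$, $j\ne0$, form an equal-weight half design on the ten points outside $Q$. Proposition 3.5 gives $K^*=2$ at $m=512$, whereas $nC+1=60001$ at $n=6000$. These are the readout dimensions of the MNIST experiments of Udupi et al. (2026), although their first hidden layer is too narrow for completeness to be guaranteed.

**Forty classes.** Split the classes into ten groups of four. Applying the ten-point design to whole groups gives $18$ blocks, which get weight $3$. The construction of Lemma B.2 with $(g,u,f,q)=(4,10,1,12)$ gives $36$ more, which get weight $5$. In $\pm1$ coordinates every point then has mean $0$ and every pair has correlation $-1/39$. So three batches of $18$ suffice, and Theorem 3.3 excludes two.

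## 5 Conclusion

With a complete dictionary, the number of subnetworks that closes the duality gap of a spiking classifier is bounded independently of the sample size. It is about $C/m$ for balanced classes, and the case of equality is the Hadamard existence problem. For uniformly random labels and wide subnetworks, it is quadratic in $C$ when $C$ is even and linear when $C$ is odd. Appendix E states the limitations.

## AI Use Statement

This paper, including its proofs, was written by a language model (Claude, Anthropic). No numerical experiments were run, and the proofs have not been machine-checked.

# Appendix

## A Certificates and Optimal Codes

### A.1 Proof of Lemma 3.1

*Intuition.* Linearizing the loss at the optimal logits gives a lower bound with one term per neuron. The bound is tight only when each neuron is constant on classes and its outgoing weights point in a prescribed direction.

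*Step 1: existence.* Minimize $\sum_a\pi_a\ell(Z_a,a)+\lambda\sum_s\|w_s\|$, where $Z=\sum_{s\in\{0,1\}^C}sw_s^\top$. The objective is convex and coercive. At a minimizer, define $\Lambda$ by (O1). Optimality says that $\Lambda^\top s$ is a subgradient of the norm at $w_s$. This gives (O2), and it gives (O3) with $M=\sum_s\|w_s\|ss^\top$.

*Step 2: the lower bound.* Fix any certificate. For $h\in\{0,1\}^n$ let $\bar h\in[0,1]^C$ be its vector of class means. By (O2) and convexity, $\|\Lambda^\top\bar h\|\le1$. By (O1),
$$\langle\nabla\mathcal L(YZ),hw^\top\rangle=-\lambda\,\bar h^\top\Lambda w,\qquad\langle\nabla\mathcal L(YZ),YZ\rangle=-\lambda\langle\Lambda,Z\rangle .$$
Put $V=\mathcal L(YZ)+\lambda\langle\Lambda,Z\rangle$. For any finite sum $\hat Z=\sum_jh_jw_j^\top$, convexity of $\mathcal L$ gives
$$\mathcal L(\hat Z)+\lambda\sum_j\|w_j\|\ \ge\ V+\lambda\sum_j\big(\|w_j\|-\bar h_j^\top\Lambda w_j\big)\ \ge\ V. \tag{4}$$
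If $M=\sum_s\mu_sss^\top$ in (O3), the pairs $(Ys,\mu_s\Lambda^\top s)$ have output $YZ$ and attain equality. Hence $P_\infty=V$.

*Step 3: equality.* Let $w_j$ run over the rows of $W_k$. Then $\beta_{\rm reg}\|W_k\|_F\ge\lambda\sum_j\|w_j\|$, with equality exactly when all $m$ rows have a common norm $\mu_k$. A network attains $V$ if and only if this holds for every $k$ and (4) is tight.

Tightness of the second inequality in (4) means that $\Lambda^\top\bar h_j=w_j/\|w_j\|$ whenever $w_j\ne0$. The rows of $\Lambda$ are non-zero by (O1), so $\|\Lambda^\top x\|^2$ is strictly convex in each coordinate of $x$. Its maximum over $[0,1]^C$ is therefore attained only at vertices. Thus $\bar h_j$ is active and $h_j=Y\bar h_j$.

The Hessian of $\ell(\cdot,a)$ has kernel $\mathbb R\mathbf 1$. So tightness of the first inequality means that each row of $\hat Z-YZ$ is a multiple of $\mathbf 1$. Both matrices have zero row sums because $\Lambda\mathbf 1=0$. Hence $\hat Z=YZ$, which is (3). Conversely, the stated form makes every inequality tight.

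*Step 4: the general bound.* By Carathéodory's theorem for cones, $M$ is a non-negative combination of at most $\binom{C+1}2$ matrices $ss^\top$ with $s$ active. Use one batch of $m$ copies for each. ∎

### A.2 Proofs of Theorems 3.2 and 3.3

*Intuition.* When $\Lambda$ is a multiple of $\Pi$, a neuron is rewarded for the variance of its firing across classes. This variance is largest on halves.

**Lemma A.1.** *Suppose $\pi_a>\lambda/\rho$ for all $a$. Let*
$$\delta_a=\log(C\rho\pi_a/\lambda-C+1)>0,\qquad\Delta=\operatorname{Diag}(\delta_a).$$
*Then $(Z,\Lambda)=(\Delta\Pi,\Pi/\rho)$ satisfies (O1) and (O2), and the active vectors are the halves. A symmetric $M$ satisfies $Z=M\Lambda$ if and only if $M-\rho\Delta\in\mathbb RJ$.*

*Proof.* Row $a$ of $I-\operatorname{softmax}Z$ is $C/(e^{\delta_a}+C-1)=\lambda/(\rho\pi_a)$ times row $a$ of $\Pi$. This is (O1). Next, $\|\Pi s\|^2=|s|(C-|s|)/C\le\rho^2$, with equality exactly on halves. Finally, a symmetric $N$ has $N\Pi=0$ if and only if $N\in\mathbb RJ$. ∎

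**Proof of Theorem 3.2.** Here $\Delta=\delta I$. Every half design has $\gamma\ge0$. It also has $\alpha>0$, since taking the trace against $\Pi$ gives $\alpha(C-1)=\rho^2\sum_j\mu_j$. Its weights can therefore be scaled so that $\alpha=\rho\delta$.

The list of all halves with equal weights is a half design by symmetry, so (O3) holds. The value of $P_\infty$ is the number $V$ of Appendix A.1. By Lemma A.1, condition (3) says exactly that the weighted batches form a half design with $\alpha=\rho\delta$. ∎

**Proof of Theorem 3.3.** We follow the standard argument for symmetric designs, allowing weights.

*Step 1: the inequality.* The matrix $M=\alpha I+\gamma J$ is positive definite, so a half design has at least $C$ blocks. Hence $K^*m\ge C$.

*Step 2: square designs.* Suppose there are exactly $C$ blocks, forming the columns of $B$. Then $B\operatorname{Diag}(\mu)B^\top=M$, so $B$ is invertible. The diagonal and the row sums of this identity give
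$$B\mu=(\alpha+\gamma)\mathbf 1,\qquad B\,(\mu_j|s_j|)_j=(\alpha+C\gamma)\mathbf 1 .$$
By invertibility, all blocks have the same size $p$. With $\theta=\gamma/(\alpha+C\gamma)$,
$$\operatorname{Diag}(\mu)^{-1}=B^\top M^{-1}B=(B^\top B-\theta p^2J)/\alpha .$$
So any two blocks share the same number $\iota=\theta p^2$ of points, and all weights are equal. Each point then lies in $p$ blocks. Counting the intersections of one block with the others gives $p(p-1)=\iota(C-1)$.

*Step 3: the Hadamard matrix.* If $C=2p$, then $C-1>1$ is coprime to $p(p-1)$, which is impossible. So $C=2p\pm1$, and in both cases $p-\iota=(C+1)/4$. The vectors $2s_j-\mathbf 1$ then have pairwise inner product $C-4(p-\iota)=-1$. Appending the coordinate $C-2p=\pm1$ makes them orthogonal to one another and to the all-ones vector. Together with that vector they form a Hadamard matrix of order $C+1$.

*Step 4: the converse.* Normalize such a matrix so that its first row and column are all ones, and let $A$ be the remaining $C\times C$ block. Then $B=(A+J)/2$ has halves as columns, and $BB^\top=\frac{C+1}4I+\frac{C-3}4J$. If $m$ divides $C$, split its columns into $C/m$ batches. ∎

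## B Nearly Minimal Half Designs

**Notation.** For random sign vectors, $\xi\simeq\xi'$ means that their first and second moments agree. This equivalence is preserved by mixtures, by linear maps, and by concatenation of independent vectors. The parts of every concatenation below are independent unless a coupling is specified.

Let $U_{p,t}$ be uniform on the vectors in $\{\pm1\}^p$ with sum $t$. Let $X_{g,u}$ denote a sign vector on $u$ groups of $g$ coordinates with mean zero, pair moments $-1/(g-1)$ inside a group, and pair moments $0$ between groups. Its group sums have second moment zero, so they vanish. Lemma B.2 constructs such a vector whenever $g\ge2$ is a power of two.

Throughout, $v$ is a large even integer. A law is *tame* if its probabilities are multiples of $1/N$ for an integer $N\le v^{O(1)}$.

**Two facts.**

- **(F1)** For $2\le k\le p$ there is a non-empty family of at most $p^{O(1)}$ subsets of $[p]$ of size $k$ that covers all pairs equally often (Kuperberg et al., 2017, Theorem 1.3). Hence each $U_{p,t}$ with $p\le v$ has a tame equivalent. The cases $k\le1$ are immediate.
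- **(F2)** Hadamard matrices exist in all orders $2^j$, and in order $2(p+1)$ for every odd prime $p$ (Paley, 1933). For large $x$ there is a prime in $[x,x+x^{2/3}]$ (Ingham, 1937).

### B.1 Three Lemmas

*Intuition.* A law with many values contains two sets of values with the same total moments, and mass can be moved from one set to the other. This is the argument of Eisenbrand and Shmonin (2006).

**Lemma B.1 (Sparsification).** *Let $p\ge2$, and let $\eta\in\{\pm1\}^p$ have probabilities that are multiples of $1/N$. Then some $\eta'\simeq\eta$ has the same property and takes $O(p^2\log p)$ values.*

*Proof.* Choose such an $\eta'$ with the fewest values, say $b$. Attach to each value $x$ the vector $(1,x,xx^\top)$, which has $e=1+p+p^2$ entries, all $\pm1$.

If $2^b>(2b+1)^e$, two different sets of values have the same sum of attached vectors. Remove their common elements. The first entry shows that the remaining sets have equal size, so both are non-empty. Subtract the smallest probability in the first set from each of its members, and add it to each member of the second. This preserves the moments and the denominator and removes a value, a contradiction. So $2^b\le(2b+1)^e$, and $b=O(e\log e)$. ∎

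*Intuition.* A product of Hadamard matrices realizes $X_{g,u}$ with about $gu$ atoms. One factor alone makes the mean zero. Another vector can therefore be attached to the other two factors without multiplying the number of atoms.

**Lemma B.2 (Hadamard coupling).** *Let $g\ge2$, $f$ and $q$ be orders of Hadamard matrices with $(q-1)f\ge u$. Let $\eta$ take $b$ values, with probabilities that are multiples of $1/N$. Then $(X_{g,u},\eta)$ is equivalent to a law given by at most $gfq$ atoms of one common mass and at most $2bq$ further atoms. All masses are multiples of $1/(N(g-1)fq)$.*

*Proof.* Take Hadamard matrices $G,F,Q$ of orders $g,f,q$, such that the first row of $G$ and the first column of $Q$ are all ones. Label the groups by distinct pairs $(c,c')\in[f]\times\{2,\dots,q\}$. For independent uniform $i\in\{2,\dots,g\}$, $j\in[f]$ and $l\in[q]$, set
$$X_{(c,c'),a}=G_{ia}F_{jc}Q_{lc'},\qquad a\in[g].$$
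Orthogonality of columns gives the second moments of $X_{g,u}$.

Partition $[0,1)$ into $(g-1)f$ equal intervals indexed by $(i,j)$. Partition it also into $b$ intervals whose lengths are the probabilities of $\eta$. Generate both $(i,j)$ and $\eta$ from one uniform point, and draw $l$ independently. Since $c'\ge2$, we have $\mathbb E[X\mid i,j,\eta]=0$. So the mean of $X$ and its cross moments with $\eta$ vanish, as for an independent pair.

At most $b-1$ cut points fall inside the equal intervals, and the intervals they cut yield at most $2b$ pieces. Each uncut interval and each piece gives $q$ atoms. ∎

*Intuition.* The vector $X_{g,u}$ is too negatively correlated inside groups and uncorrelated elsewhere. A small admixture of vectors that are constant on groups repairs both defects, and it also ties in the leftover coordinates.

**Lemma B.3 (Splitting).** *Fix even integers $\kappa\ge4$ and $t$ with $|t|\le\kappa-4$. Let $p=gu+h$, where $g$ is a power of two, $u$ and $h$ are even, and $\kappa^2-3\le h/g<\kappa^2-1$. If $g$ and $u$ are large enough, then $U_{p,t}$ is equivalent to a mixture of the four laws*
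$$(X_{g,u},\,U_{h,t})\qquad\text{and}\qquad(U_{u,j}\otimes\mathbf 1_g,\ U_{h,t-gj}),\quad j\in\{0,\pm\kappa\}.$$
*The mixing weights are multiples of $1/(2g^2\kappa^2p(p-1))$.*

*Proof.* The laws are well defined, since $u,h,j,t$ are even, $|j|\le u$ and $|t-gj|\le2\kappa g\le h$.

*Step 1: the weights.* Let $\varrho=(t^2-p)/(p(p-1))$ be the pair moment of $U_{p,t}$. Give the last three laws weights $\omega_0,\omega_+,\omega_-$ with sum $\omega$, and give the first weight $1-\omega$, where
$$g\omega=1+(g-1)\varrho,\qquad g\kappa(\omega_+-\omega_-)=\frac{gu\,t}p,$$
$$g^2\kappa^2(\omega_++\omega_-)=gu+gu(gu-1)\varrho=\frac{gu\,h}{p-1}+\frac{gu(gu-1)t^2}{p(p-1)} .$$
As $g,u\to\infty$,
$$g\omega\to1,\qquad g(\omega_+-\omega_-)\to\frac t\kappa,\qquad g(\omega_++\omega_-)=\frac h{g\kappa^2}+o(1).$$
All four weights are eventually positive, because
$$\frac{|t|}\kappa\le1-\frac4\kappa<1-\frac3{\kappa^2}\le\frac h{g\kappa^2}<1-\frac1{\kappa^2}.$$

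*Step 2: the moments.* Under both the mixture and $U_{p,t}$, the coordinates sum to $t$. Let $S$ be the sum of the first $gu$ coordinates. The second and third equations say that $\mathbb ES$ and $\mathbb ES^2$ agree under the two laws. By the first equation, the pair moment of the mixture inside a group is $\omega-(1-\omega)/(g-1)=\varrho$.

Under both laws, the means are constant on the first $gu$ coordinates and on the last $h$. They are therefore determined by $\mathbb ES$. The remaining pair moments are constant on three classes: pairs in different groups, pairs with one of the last $h$ coordinates, and pairs with two of them. Given the moment inside groups, these are determined by $\mathbb ES^2$, $\mathbb E[S(t-S)]$ and $\mathbb E(t-S)^2$, respectively. Hence all first and second moments agree. ∎

### B.2 Proof of Theorem 3.4

Deleting a point from a half design on an even number of points leaves a half design. For bounded $C$ we can use all halves. So it suffices to treat a large even $C=v$.

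If $\xi\simeq U_{v,0}$, then $\mathbb E(\mathbf 1^\top\xi)^2=0$. The values of $(\xi+\mathbf 1)/2$, weighted by their probabilities, therefore form a half design. We construct such a $\xi$ with few atoms.

*Step 1: split twice.* Let $g$ be the power of two in $[v^{1/3},2v^{1/3})$. Choose even $u$ and $u'$ with
$$h=v-gu\in[13g,15g),\qquad h'=u-gu'\in[61g,63g).$$
Then $u=\Theta(g^2)$ and $u'=\Theta(g)$. Apply Lemma B.3 with $\kappa=4$ to $U_{v,0}$, and then with $\kappa=8$ to each $U_{u,j}$. This shows that $U_{v,0}$ is equivalent to a mixture, with tame weights, of the thirteen laws

- **(A)** $(X_{g,u},\ U_{h,0})$,
- **(B)** $(X_{g,u'}\otimes\mathbf 1_g,\ U_{h',j}\otimes\mathbf 1_g,\ U_{h,-gj})$,
- **(C)** $(U_{u',j'}\otimes\mathbf 1_{g^2},\ U_{h',j-gj'}\otimes\mathbf 1_g,\ U_{h,-gj})$,

where $j\in\{0,\pm4\}$ and $j'\in\{0,\pm8\}$.

*Step 2: the small laws.* In each law, the vectors $U$ have $O(g)$ coordinates in total before repetition. By (F1) and Lemma B.1, their concatenation can be replaced by a tame equivalent $\eta$ with $b=O(g^2\log g)$ values. Each law (C) then has at most $b$ atoms.

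For (B), apply Lemma B.2 to $(X_{g,u'},\eta)$ with $q=2$ and $f$ the least power of two that is at least $u'$. This gives $O(g^2\log g)$ atoms.

*Step 3: the large law.* For (A), let $f=\Theta(v^{5/12})$ be a power of two, so that $u/f=\Theta(v^{1/4})$. By (F2) there is a Hadamard order $q$ with
$$u/f+1\le q\le u/f+O(v^{1/6}).$$
Lemma B.2 gives at most $gfq\le v+O(v^{11/12})$ atoms of one common mass, and at most $2bq=O(v^{11/12}\log v)$ others.

*Step 4: few weights.* In the resulting mixture, all but $O(v^{11/12}\log v)$ atoms have the same mass, and all masses are multiples of $1/N$ with $N\le v^{O(1)}$. Write the numerator of each exceptional mass in base $R=\lceil v^{0.03}\rceil$. It has $O(1)$ digits. If digit $i$ equals $c$, list the atom $c$ times with weight $R^i/N$. The exceptional atoms now occupy $O(Rv^{11/12}\log v)=O(v^{0.95})$ blocks, and only $O(1)$ weights occur. ∎

## C From a Design to a Network

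### C.1 Proof of Proposition 3.5

*Intuition.* One batch repeats the design as evenly as possible. A second batch of smaller weight cancels the remaining unevenness.

Write $m=qb+r$ with $0\le r<b$, so that $q\ge b$. Let $B$ contain $q+1$ copies of each of the first $r$ blocks and $q$ copies of each other block. Let $B'$ contain $q+r-b+1$ copies of each of the first $r$ blocks and $q+r$ copies of each other block. Both have $m$ columns. With weights $b-1$ and $1$, every block receives total weight $m$:
$$(b-1)BB^\top+B'B'^\top=m\sum_{j=1}^bs_js_j^\top. \tag{5}$$
Hence $K^*\le2$. Fact (F1) with block size $\lceil C/2\rceil$ gives $b\le C^{O(1)}$.

If $C$ is even and $K^*=1$, there is an equal-weight half design with $m$ blocks. Each point lies in $m/2$ blocks, and each pair lies in $\frac m2\cdot\frac{C/2-1}{C-1}$ blocks. Since $C/2-1$ and $C-1$ are coprime, $2(C-1)$ divides $m$. ∎

### C.2 Proof of Theorem 3.6

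*Intuition.* A batch must have exactly $m$ columns, so leftover blocks have to be repeated. A greedy choice squares the leftover fraction in each round.

**Lemma C.1 (Packing).** *Any $b$ blocks of equal weight can be distributed over $b/m+O(\log\log(m+2))$ weighted batches without changing the total weight of any block.*

*Proof.* Scale the weight to $1$. After forming $\lfloor b/m\rfloor$ full batches, we may assume $0<b<m$. Let $q=\lceil m/b\rceil$ and write $m=cq+r$ with $0\le r<q$. Form a batch of weight $1/q$ from $q$ copies of each of $c$ blocks and, if $r>0$, from $r$ copies of one more block. This is possible because $\lceil m/q\rceil\le b$. If $r>0$, a second batch of $m$ copies carries the remaining weight of that last block.

The number $b'$ of untouched blocks satisfies $b'\le b-m/q\le b^2/(m+b)$. So $b/m$ is below $1/2$ after one round, and each later round replaces it by at most its square. It drops below $1/m$ within $O(\log\log(m+2))$ rounds. ∎

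Apply Lemma C.1 to each of the $O(1)$ weight classes in Theorem 3.4. By Theorem 3.2,
$$K^*\le\big(C+O(C^{0.95})\big)/m+O(\log\log(m+2)).$$
If $m$ exceeds a fixed power of $C$, Proposition 3.5 gives $K^*\le2$. Otherwise the last term is $O(\log\log C)$. The lower bound is Theorem 3.3. ∎

## D Proof of Theorem 3.7

We take $\mathcal U$ small enough that Lemma A.1 applies, and we shrink it finitely many times. Let $M_0=\rho\delta I+\gamma_0J$ be the suitably scaled sum of $ss^\top$ over all halves.

### D.1 Counting Real Coefficients

*Intuition.* There are finitely many batches, so $K$ subnetworks can reach only a finite union of subspaces of dimension at most $K$.

**Lemma D.1.** *Let $\phi:\mathcal U\to\mathbb R^D$ be analytic with linearly independent coordinate functions, and let $\mathcal A\subset\mathbb R^D$ be finite. There is an analytic $F\not\equiv0$ such that, if $F(\pi)\ne0$, then $\phi(\pi)$ is not a linear combination of fewer than $D$ elements of $\mathcal A$. For independent uniform labels, $\Pr(\pi\in\mathcal U,\ F(\pi)\ne0)\to1$.*

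*Proof.* For each set of fewer than $D$ elements of $\mathcal A$, choose a non-zero linear form that vanishes on it. Its composition with $\phi$ is a non-zero analytic function. Let $F$ be the product of these functions, which is non-zero because $\mathcal U$ is connected.

Let $F_r$ be the lowest non-zero homogeneous Taylor term of $F$ at $\mathbf 1/C$, of degree $r$. By the central limit theorem, $\sqrt n(\pi-\mathbf 1/C)$ converges in law to a non-degenerate Gaussian vector $\xi$ on $\mathbf 1^\perp$. Hence $\Pr(\pi\in\mathcal U)\to1$, and $n^{r/2}F(\pi)$ converges in law to $F_r(\xi)$. The limit is almost surely non-zero, which gives the claim. ∎

### D.2 An Even Number of Classes

*Intuition.* The matrix $M$ in (O3) is unique and depends analytically on $\pi$. By symmetry, its values span a sum of some of three irreducible spaces. One explicit perturbation shows that all three occur.

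Let $C=2p$ with $p\ge2$, and let $\mathcal M=\operatorname{span}\{ss^\top:|s|=p\}$. Every $M\in\mathcal M$ satisfies
$$M\mathbf 1=p\operatorname{diag}(M). \tag{6}$$
So $M$ is determined by its off-diagonal entries, $\dim\mathcal M\le\binom C2$, and $J\notin\mathcal M$.

*Step 1: an analytic family of certificates.* For $Z\mathbf 1=0$ and positive definite $M\in\mathcal M$, put $\Lambda=M^{-1}Z$ and
$$\Phi_\pi(Z,M)=\sum_a\pi_a\ell(Z_a,a)+\frac\lambda2\Big(\operatorname{tr}(Z^\top M^{-1}Z)+\frac1p\operatorname{tr}M\Big).$$
Stationarity in $Z$ is (O1). Stationarity in the direction $ss^\top$ is $\|\Lambda^\top s\|=1$. Thus $(\delta\Pi,M_0)$ is a critical point at $\pi=\mathbf 1/C$.

The second variation there is
$$\sum_a\pi_a\,\nabla^2\ell(Z_a,a)[\dot Z_a,\dot Z_a]+\lambda\big\|M_0^{-1/2}(\dot Z-\dot M\Pi/\rho)\big\|_F^2 .$$
If it vanishes, the first term and $\dot Z\mathbf 1=0$ give $\dot Z=0$. The second term then gives $\dot M\in\mathbb RJ\cap\mathcal M=\{0\}$. So the Hessian is positive definite.

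The analytic implicit function theorem gives a locally unique critical point $(Z(\pi),M(\pi))$, analytic on $\mathcal U$. By uniqueness it is equivariant under permutations of the classes. After shrinking $\mathcal U$, three properties persist by continuity:

- $\|\Lambda^\top s\|<1$ whenever $s$ is not a half;
- $M(\pi)$ is a positive combination of the matrices $ss^\top$ with $|s|=p$;
- $x^\top\Lambda x>0$ for every non-zero $x\perp\mathbf 1$.

So $(Z,\Lambda)$ is a certificate whose active vectors are the halves.

*Step 2: uniqueness and the upper bound.* Let $\nu=\Lambda^\top\mathbf 1$. Then $\nu\perp\mathbf 1$, since $\Lambda\mathbf 1=0$. For each half $s$,
$$0=\|\Lambda^\top s\|^2-\|\Lambda^\top(\mathbf 1-s)\|^2=(2s-\mathbf 1)^\top\Lambda\nu .$$
The vectors $2s-\mathbf 1$ span $\mathbf 1^\perp$, so $\nu^\top\Lambda\nu=0$ and hence $\nu=0$. The column space of $\Lambda$ is therefore $\mathbf 1^\perp$.

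If $M'\in\mathcal M$ and $M'\Lambda=Z$, it follows that $M'-M(\pi)\in\mathbb RJ\cap\mathcal M=\{0\}$. So (3) is equivalent to
$$\sum_k\mu_kB_kB_k^\top=M(\pi). \tag{7}$$
Carathéodory's theorem in $\mathcal M$, with one batch of $m$ copies for each half used, gives $K^*\le\binom C2$.

*Step 3: a two-group perturbation.* Fix $\sigma\in\{\pm1\}^C$ with sum zero, and let $\pi=(\mathbf 1+\tau\sigma)/C\in\mathcal U$ with $\tau\ne0$. Let $\Pi_\pm$ be the orthogonal projection onto the vectors with sum zero supported on $\{a:\sigma_a=\pm1\}$.

The matrices $\Lambda$ and $M$ are invariant under permutations within the two groups. Also, $\Lambda$ has zero row and column sums and $M$ is symmetric. Hence
$$\Lambda=x_+\Pi_++x_-\Pi_-+x_0\frac{\sigma\sigma^\top}C,$$
$$M=c_+\Pi_++c_-\Pi_-+c_0\frac{\sigma\sigma^\top}C+c_1\frac{\mathbf 1\sigma^\top+\sigma\mathbf 1^\top}C+\gamma J,$$
with $x_\pm,x_0,c_\pm>0$. A half with $j$ points in the first group has
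$$\|\Pi_+s\|^2=\|\Pi_-s\|^2=j(p-j)/p,\qquad\sigma^\top s=2j-p .$$
The first identity gives $\operatorname{tr}(\Pi_+M)=\operatorname{tr}(\Pi_-M)$, so $c_+=c_-=:c$. The equations $\|\Lambda^\top s\|=1$ for $j=p$ and $j=p-1$ give
$$x_0=1/\rho,\qquad x_+^2+x_-^2=2x_0^2 .$$

Suppose $x_+=x_-$. Then $\Lambda=\Pi/\rho$. Since (O1) and $Z\mathbf 1=0$ determine $Z$ from $\Lambda$, Lemma A.1 gives $M-\rho\Delta\in\mathbb RJ$. By (6) and $p\ge2$, all $\delta_a$ are then equal, which contradicts $\tau\ne0$. Therefore
$$x_+\ne x_-,\qquad (x_++x_-)/2<x_0. \tag{8}$$

*Step 4: two non-zero coefficients.* Take distinct $a,a'$ in the group with sign $\pm$, and take $b$ in the other group. By (O1), the entries $\Lambda_{aa'}$ and $\Lambda_{ab}$ are negative, and
$$Z_{aa'}-Z_{ab}=\log\frac{\Lambda_{aa'}}{\Lambda_{ab}}=\log\Big(\frac{2x_\pm}{x_0}-1\Big).$$
Computed from $Z=M\Lambda$, the same difference is $\big((c_0\pm c_1)x_0-cx_\pm\big)/p$. Hence
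$$(c_0\pm c_1)x_0=\psi(x_\pm),\qquad\psi(x):=cx+p\log(2x/x_0-1).$$
The function $\psi$ is strictly increasing and concave on $(x_0/2,\infty)$, and $\psi(x_0)=cx_0$. By (8), $c_1\ne0$ and
$$c_0x_0=\frac{\psi(x_+)+\psi(x_-)}2\le\psi\Big(\frac{x_++x_-}2\Big)<cx_0 .$$

*Step 5: the span.* For $C\ge4$, the real arrays indexed by unordered pairs in $[C]$ decompose as $E_0\oplus E_1\oplus E_2$. The summands are pairwise non-isomorphic irreducible representations of the symmetric group (Young's rule; Sagan, 2001). A proper invariant subspace therefore lies in one of the following:

- $E_1\oplus E_2$, the arrays with total sum zero;
- $E_0\oplus E_2$, the arrays with constant row sums;
- $E_0\oplus E_1$, the arrays of the form $(z_a+z_b)$.

The off-diagonal part of the matrix $M$ from Step 3 lies in none of them. Its entries are positive. By (6), its row sums are $(1-1/p)(c_1\sigma+\gamma C\mathbf 1)$, which are not constant. Finally, for $a\ne a'$ in one group and $b\ne b'$ in the other,
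$$M_{aa'}+M_{bb'}-M_{ab}-M_{a'b'}=2(c_0-c)/p\ne0,$$
whereas this expression vanishes on $E_0\oplus E_1$.

By equivariance, the span of the off-diagonal parts of $M(\pi)$, $\pi\in\mathcal U$, is invariant. It is therefore the whole space. Equivalently, the $\binom C2$ functions $M_{ab}(\pi)$, $a<b$, are linearly independent. Apply Lemma D.1 to them, with $\mathcal A$ the set of off-diagonal parts of $BB^\top$ over all batches $B$. By (7), $K^*\ge\binom C2$ whenever $F(\pi)\ne0$. ∎

### D.3 An Odd Number of Classes

*Intuition.* With two block sizes, the matrices $ss^\top$ span all symmetric matrices. The balanced dual solution then stays optimal, and only the margins $\delta_a$ move.

Let $C=2p+1$.

*Step 1: the certificate.* Suppose $G$ is symmetric and $s^\top Gs=0$ for all halves. Adding a point $a$ to a set $S$ of size $p$ gives $G_{aa}+2\sum_{b\in S}G_{ab}=0$. Varying $S$ shows that $G_{ab}$ does not depend on $b\ne a$. By symmetry, all off-diagonal entries equal one number $c$, and $G_{aa}=-2pc$. A set of size $p$ then has $s^\top Gs=-p(p+1)c$, so $G=0$.

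Thus the matrices $ss^\top$, with $s$ a half, span all symmetric matrices, and $M_0$ is interior to their cone. For $\pi$ near $\mathbf 1/C$, the matrix $\rho\Delta+\gamma_0J$ lies in this cone. By Lemma A.1, $(\Delta\Pi,\Pi/\rho)$ is a certificate, and (3) becomes
$$\sum_k\mu_kB_kB_k^\top\in\rho\Delta+\mathbb RJ. \tag{9}$$

*Step 2: the lower bound.* The functions $\delta_a(\pi)$ are linearly independent. Indeed, suppose $\sum_az_a\delta_a\equiv0$. Differentiating at $\mathbf 1/C$ along $\mathbf e_a-\mathbf e_b$ gives $z_a=z_b$, and evaluating at $\mathbf 1/C$ gives $\sum_az_a=0$.

By (9), the vector $(\delta_a)_a$ is a linear combination of the vectors $\big((B_kB_k^\top)_{aa}-(B_kB_k^\top)_{12}\big)_a$. These range over a finite set, so Lemma D.1 gives $K^*\ge C$ whenever $F(\pi)\ne0$.

*Step 3: the upper bound.* Let $\mathcal F_0$ list all halves. By Step 1, $\mathbf e_1\mathbf e_1^\top$ is a linear combination of the matrices $ss^\top$, and the coefficients can be taken rational. Add a small positive rational multiple of this combination to $\sum_{s\in\mathcal F_0}ss^\top$ and clear denominators. This produces a list $\mathcal F_1$ of halves, and permuting the classes produces lists $\mathcal F_2,\dots,\mathcal F_C$.

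After repeating the lists, we may assume that they all have the same length $b$, which depends only on $C$. Their sums $\Gamma_a=\sum_{s\in\mathcal F_a}ss^\top$ satisfy, modulo $\mathbb RJ$,
$$\Gamma_0\equiv\alpha_0I,\qquad\Gamma_a\equiv\alpha_1I+\epsilon\,\mathbf e_a\mathbf e_a^\top\quad(a\in[C]),$$
with $\alpha_0,\alpha_1,\epsilon>0$.

Let $m\ge m_0(C):=b^2$, and let $B,B'$ be the batches in (5) for $\mathcal F_0$. Obtain $B_a$ from $B$ by replacing one complete copy of $\mathcal F_0$ with $\mathcal F_a$. Then
$$(b-1)B_aB_a^\top+B'B'^\top=(m-b+1)\Gamma_0+(b-1)\Gamma_a\equiv\alpha'I+\epsilon'\mathbf e_a\mathbf e_a^\top,$$
with $\alpha',\epsilon'>0$. These $C$ diagonal matrices are linearly independent, and their sum is a positive multiple of $I$. After shrinking $\mathcal U$, the matrix $\rho\Delta$ is a positive combination of them. So the $C+1$ batches $B',B_1,\dots,B_C$ satisfy (9) with positive weights.

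In both parities, the statement about random labels is the last part of Lemma D.1. ∎

## E Limitations

The results concern the training optimum for cross-entropy with a complete dictionary and no output bias. They do not address sampled dictionaries or test accuracy. The number $K^*$ measures exact equality, and we prove no lower bound on the size of the gap when $K<K^*$. That gap can be very small, particularly for nearly balanced classes. Theorem 3.7 is local and keeps $C$, $m$ and $\lambda$ fixed. For strongly unbalanced classes we prove only the upper bound of Lemma 3.1. We do not know whether the term $O(\log\log C)$ in Theorem 3.6 can be replaced by a constant.
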